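# Universal Measurement Schedules for Data-based Moving Horizon Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether the measurement times of a data-based moving horizon estimator can be fixed when only the order $n\ge2$ of the linear discrete-time system is known. We show that, whatever waiting times are imposed between measurements, there are $2n-1$ instants whose outputs determine the state of every observable system of order $n$ with invertible state matrix. Fewer do not suffice if the waiting times grow fast enough, and almost all sets of $2n-2$ instants fail. Furthermore, adding a fixed periodic jitter to uniform sampling, with any large period from a suitable residue class, gives a schedule in which any $3n-2$ consecutive measurements suffice. Both constructions are nonexplicit. For controllable and observable systems with bounded trajectories and persistently exciting offline data, such schedules give practical robust exponential stability with a horizon that does not depend on the system. For this, the prior weighting must be switched off after an initial phase or discounted strongly enough.

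**Keywords:** Data-based estimation, Irregular measurements, Observability, Linear recurrences

## 1. Introduction

This work concerns the timing of measurements in state estimation. Moving horizon estimation (MHE) computes a state estimate by fitting a trajectory to the measurements in a window of $L$ time steps. For linear systems, the fundamental lemma (Willems et al., 2005) allows the model to be replaced by a recorded trajectory (Wolff et al., 2024). Wolff et al. (2025) extended this estimator to rare and irregular output measurements, such as blood samples, and proved its robust stability.

However, their guarantee still involves the unknown model in two ways. The system must be sample-based detectable for the measurement times that are used, and $L$ must exceed a bound given by the detectability constants. Since the offline input must be persistently exciting of order $L+n+1$, this bound is needed before any data exist. We therefore ask: *if measurements must be far apart, can their times be chosen so that they work for every system of order $n$, and how many are needed?*

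Most results on observability under irregular sampling use spectral information. Examples are frequency bounds (Wang et al., 2011) and real spectra or known pathological periods (Krauss et al., 2022). For instance, any $2n-1$ samples suffice if the eigenvalues are real and nonzero with distinct moduli. Jungers et al. (2018) use the Skolem–Mahler–Lech theorem to decide observability of a given system under data losses.

Closer to our question is sparse interpolation. Cuyt and Lee (2020) remove aliasing by sampling at times $jr+k\rho$ with coprime $r,\rho$. The interpolation sets of Sauer (2018), applied to the points $(\lambda^r,\lambda^\rho)$, give about $n\ln n$ widely separated times that work for all simple nonzero eigenvalues $\lambda$. This is the best count we can derive from earlier work. Fröberg and Shapiro (2016) study the varieties of recurrences with prescribed zeros, whose expected dimension suggests the threshold $2n-1$. Counts of this kind are usually justified by genericity (Sontag, 2002). That argument is unavailable here, because the times are integers and an output can vanish on entire residue classes.

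In contrast to these works, we show that $2n-1$ measurements suffice under arbitrary waiting times, for all observable systems with invertible state matrix at once. This is optimal for fast-growing waiting times. With $3n-2$ measurements, the schedule can be almost uniform, which gives a window within a factor of three of the shortest possible one when the minimum gap is large (Section 3). We then derive robust stability with a system-independent horizon, also for singular state matrices (Section 4), and give a design example (Section 5).

## 2. Preliminaries and Setup

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$ and $\mathbb I_{\ge a}$ for those not smaller than $a$. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_P^2=x^\top Px$. The vector $x_{[i,j]}$ stacks $x(i),\dots,x(j)$. The Hankel matrix $H_L(x_{[0,N-1]})$ has the columns $x_{[i,i+L-1]}$, $i\in\mathbb I_{[0,N-L]}$.

Consider the unknown system
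$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)+v(t),\tag{1}$$
with $x(t)\in\mathbb R^n$, $n\ge2$, any number of inputs and outputs, and measurement noise $v$. An input $u_{[0,N-1]}$ is persistently exciting (PE) of order $L$ if $H_L(u_{[0,N-1]})$ has full row rank.

**Lemma 1** (Willems et al., 2005). *If $(A,B)$ is controllable and $u_{[0,N-1]}$ is PE of order $L+n$, then the rows of $H_1(x_{[0,N-L]})$ and $H_L(u_{[0,N-1]})$ are jointly linearly independent.*

We adopt the two phases of Wolff et al. (2025). Offline, an input $u^d$ of length $N$ is applied, and noisy versions $\tilde x^d,\tilde y^d$ of all states $x^d$ and noise-free outputs $y^d$ are recorded. The noise entries are bounded by $\bar\varepsilon_x$ and $\bar\varepsilon_y$, and we set $\bar\varepsilon=(\bar\varepsilon_x^2+\bar\varepsilon_y^2)^{1/2}$. Online, the input is known, but $y(t)$ is measured only for $t$ in a schedule $\Omega\subset\mathbb I_{\ge0}$.

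Let $L_t=\min\{t,L\}$ and $\Omega_t=\Omega\cap\mathbb I_{[t-L_t,t-1]}$. At time $t\ge1$, the estimator minimizes
$$J=\pi_t\|\bar x(t-L_t|t)-\hat x(t-L_t)\|_P^2+\sum_{k\in\Omega_t}\eta^{t-k-1}\|\sigma^y(k|t)\|_R^2+c_\sigma\|\sigma^x\|^2+c_\alpha\bar\varepsilon^2\|\alpha\|^2\tag{2a}$$
over $\alpha$, $\sigma^x$, $\sigma^y$ and a sequence $\bar x$ of states $\bar x(t-L_t|t),\dots,\bar x(t|t)\in\mathbb X$, subject to
$$\begin{bmatrix}H_{L_t}(u^d_{[0,N-2]})\\ H^{\Omega_t}_{L_t}(\tilde y^d_{[0,N-2]})\\ H_{L_t+1}(\tilde x^d_{[0,N-1]})\end{bmatrix}\alpha=\begin{bmatrix}u_{[t-L_t,t-1]}\\ y_{\Omega_t}-\sigma^y\\ \bar x+\sigma^x\end{bmatrix}.\tag{2b}$$
Here $y_{\Omega_t}$ stacks the available measurements, and the superscript $\Omega_t$ selects the matching block rows. The weights satisfy $P,R\succ0$, $c_\sigma,c_\alpha>0$ and $\eta\in(0,1)$. The estimate $\hat x(t)$ is the last state of a minimizer, $\hat x(0)\in\mathbb X$ is given, and $e(t)=x(t)-\hat x(t)$.

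Wolff et al. (2025) use the *filtering prior* $\pi_t=2\eta^{L_t}$. We also consider the *truncated prior*, which agrees with it for $t<L$ and has $\pi_t=0$ for $t\ge L$.

Finally, let $\mathcal E_n$ be the set of sequences $w:\mathbb Z\to\mathbb C$ that satisfy some recurrence
$$w(t+n)=a_{n-1}w(t+n-1)+\dots+a_0w(t),\qquad a_0\ne0.\tag{3}$$
Then $\mathcal E_k\subset\mathcal E_n$ for $k\le n$, and an element of $\mathcal E_n$ with $n$ consecutive zeros is zero. We denote the shift by $(\Lambda w)(t)=w(t+1)$.

**Lemma 2** (Skolem–Mahler–Lech; Lech, 1953). *For every $w\in\mathcal E_n$ there is $q\ge1$ such that, on each residue class modulo $q$, the sequence $w$ either vanishes identically or has finitely many zeros.*

## 3. Universal Measurement Schedules

We first make precise what it means for measurement times to work for every system.

**Definition 1.** A set $S\subset\mathbb Z$ is *$n$-universal* if no nonzero real $w\in\mathcal E_n$ vanishes on $S$. A schedule $\Omega$ is *$(n,T)$-universal* if $\Omega\cap\mathbb I_{[\tau,\tau+T-1]}$ is $n$-universal for every $\tau\in\mathbb I_{\ge0}$.

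Equivalently, $S$ is $n$-universal if the matrices $CA^t$, $t\in S$, have joint rank $n$ for every observable pair $(A,C)$ with invertible $A\in\mathbb R^{n\times n}$. Indeed, each component of $CA^t\xi$ lies in $\mathcal E_n$, and each real $w\in\mathcal E_n$ is an output of the companion form of (3).

Universality is preserved by translating, reflecting or enlarging $S$. A universal set has at least $n$ elements, since $\mathcal E_n$ contains all polynomials of degree less than $n$. Repeating a universal subset of $\mathbb I_{[0,\Pi-1]}$ with period $\Pi$ gives an $(n,2\Pi)$-universal schedule.

Any $n$ consecutive integers are universal, but such bursts are impossible when measuring takes time.

**Definition 2.** A *waiting rule* $\omega$ assigns a positive integer to each finite increasing list of times. Times $t_1<\dots<t_M$ *obey* $\omega$ if $t_{i+1}-t_i\ge\omega(t_1,\dots,t_i)$ for all $i<M$.

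A constant rule prescribes a minimum gap. Our main result says that $2n-1$ is the smallest number of measurements that suffices under every rule.

**Theorem 1.** *Let $n\ge2$.*

*(i) For every waiting rule, there is an $n$-universal set of $2n-1$ times that obeys it.*

*(ii) There is an integer $b=b(n)$ such that no set of at most $2n-2$ times obeying $\omega(t_1,\dots,t_i)=b(t_i-t_1+1)$ is $n$-universal.*

*(iii) Among the subsets of $\mathbb I_{[0,\bar t]}$ with $2n-2$ elements, the fraction that is $n$-universal tends to zero as $\bar t\to\infty$.*

Part (i) is proved in Appendix A, and parts (ii) and (iii) in Appendix B. For (i), we start from consecutive times and delay each by a large, highly divisible amount. A delayed measurement either lowers the dimension of a family of undetected outputs, or that family vanishes on a whole residue class. In the second case it also vanishes at the undelayed time, and zeros at the undelayed times impose independent conditions.

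The gaps in Theorem 1(i) may be much longer than the rule demands. With $n-1$ further measurements, they can be made almost equal.

**Theorem 2.** *Let $n\ge2$ and $M=3n-2$. There are integers $Q\ge1$ and $s_0,\dots,s_{M-1}\ge0$, depending only on $n$, with the following property. Let $\bar s=\max_j s_j$, and let $d>\bar s$ satisfy $d\equiv1\pmod Q$. Then any $M$ consecutive terms of*
$$t_i=id+s_{i\bmod M},\qquad i\in\mathbb I_{\ge0},\tag{4}$$
*form an $n$-universal set. In particular, (4) is an $(n,Md+\bar s)$-universal schedule with all gaps in $\mathbb I_{[d-\bar s,d+\bar s]}$.*

The proof is also in Appendix A.

**Remark 1.** Let $T^*(n,\delta)$ be the least $T$ for which an $(n,T)$-universal schedule with gaps at least $\delta$ exists. Then
$$n\delta\le T^*(n,\delta)\le(3n-2)\delta+c(n),$$
with $c(n)$ independent of $\delta$. For the lower bound, a window starting just after a measurement must contain $n$ further measurements. For the upper bound, apply Theorem 2 with the least admissible $d\ge\delta+\bar s$.

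The two theorems give no bound on the delays or on $Q$. We therefore add an explicit set, which uses more measurements for large $n$. It is a variant of the hyperbolic cross of Sauer (2018), with the rows placed one after another in time.

**Proposition 1.** *Let $d\ge1$. For $j=1,\dots,\min\{n,d\}$, take a run of $\lfloor n/j\rfloor$ times with spacing $d$, and start each run $d+1$ steps after the end of the previous one. The resulting set is $n$-universal.*

The proof is in Appendix C.

**Remark 2.** For $d=2$, Proposition 1 uses only $n+\lfloor n/2\rfloor$ measurements. Hence the lower bounds of Theorem 1 do not extend to all sets without adjacent times. For a fixed minimum gap, we do not determine the exact optimum between $n$ and $2n-1$.

## 4. Robust Stability Guarantees

We now return to the estimator (2). The next two notions are those of Wolff et al. (2025), written for linear systems and with a linear offset.

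**Definition 3.** The estimator is *sample-based practically robustly exponentially stable* (pRES) if there are $c>0$ and $\lambda\in(0,1)$ such that, for all initial conditions, all noise sequences and all $t\ge0$,
$$\|e(t)\|\le c\lambda^t\|e(0)\|+c\sum_{k\in\Omega\cap\mathbb I_{[0,t-1]}}\lambda^{t-k-1}\|v(k)\|+c\bar\varepsilon.$$

**Definition 4.** System (1) is *sample-based exponentially detectable* on $\Omega$ if there are $c>0$ and $\rho\in(0,1)$ such that, for all $\xi\in\mathbb R^n$ and $t,\tau\in\mathbb I_{\ge0}$,
$$\|A^t\xi\|^2\le c\rho^t\|\xi\|^2+c\sum_{k\in\mathbb I_{[1,t-1]},\ k+\tau\in\Omega}\rho^{t-k-1}\|CA^k\xi\|^2.\tag{5}$$

Since (5) covers every shifted tail of $\Omega$, it implies the incremental output-to-state stability required in Assumption 1 of Wolff et al. (2025). We replace that assumption by a condition on the schedule alone and keep their other two assumptions.

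**Assumption 1.** The schedule $\Omega$ is $(n,T)$-universal, and $L\ge T+n$.

**Assumption 2.** The pair $(A,B)$ is controllable, and $u^d$ is PE of order $L+n+1$.

**Assumption 3.** The online states and inputs remain in compact sets $\mathbb X$ and $\mathbb U$.

**Theorem 3.** *Let Assumption 1 hold. The matrix $A$ may be singular.*

*(i) If $(A,C)$ is detectable, then (1) is sample-based exponentially detectable on $\Omega$.*

*(ii) Let $(A,C)$ be observable and let Assumptions 2 and 3 hold. With the truncated prior and any weights $P,R,c_\sigma,c_\alpha,\eta$ as in Section 2, the estimator is sample-based pRES. Moreover, for some $c>0$,*
$$\|e(t)\|\le c\sum_{k\in\Omega_t}\|v(k)\|+c\bar\varepsilon\qquad\text{for all }t\ge L.\tag{6}$$

*(iii) Let $(A,C)$ be observable and let Assumptions 2 and 3 hold. For any $P,R,c_\sigma,c_\alpha$, there is $\eta_0>0$ such that the estimator with the filtering prior is sample-based pRES for all $\eta\in(0,\eta_0)$.*

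Appendix D contains the proof. Its comparison of the optimal cost with that of the true trajectory follows Wolff et al. (2024, 2025).

**Remark 3.** In part (ii), the schedule, the horizon, the offline input and the weights can all be fixed without a model. The constants $c$ and $\eta_0$ do depend on the system and on the noise-free offline data. We make no claim about their size.

**Remark 4.** Universality is necessary for exact estimation from one window. Suppose a nonzero real $w\in\mathcal E_n$ vanishes on $\Omega_t$. The companion form of its recurrence gives a controllable and observable system with two trajectories that share their inputs and their outputs on $\Omega_t$, but have different states at time $t$.

## 5. Application to Blood Sampling

The absorption example of Wolff et al. (2025) has order $n=2$, one input and a time step of 15 minutes. Suppose that blood samples must be at least 2.5 hours apart, so that $d=10$. Uniform sampling with this period is not universal, since it misses $\sin(\pi t/10)$. It would work for the particular model in that paper, but knowing this requires the model.

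Proposition 1 gives the universal set $\{0,10,21\}$, and reflection gives $\{0,11,21\}$. Hence any three consecutive terms of
$$\Omega=\{0,10,21,31,42,\dots\}$$
are universal. Every window of 32 steps contains three terms, so $\Omega$ is $(2,32)$-universal. Theorem 3 therefore applies with $L=34$ and an offline input that is PE of order 37, which is possible with $N=73$. The schedule takes ten samples on the first day, and its design uses only $n$ and $d$.

Table 1 compares the constructions for higher orders.

| $n$ | Proposition 1 ($d\ge n$) | Theorem 2 | Theorem 1 |
|---|---|---|---|
| 2 | 3 | 4 | 3 |
| 3 | 5 | 7 | 5 |
| 10 | 27 | 28 | 19 |
| 20 | 66 | 58 | 39 |
| 50 | 207 | 148 | 99 |

*Table 1. Number of measurements in an $n$-universal set.*

## 6. Conclusion

We showed that widely separated measurement times can be chosen from the system order alone. The smallest number that is universal under every waiting rule is $2n-1$, and $3n-2$ suffice with almost uniform spacing. Under the assumptions of Theorem 3, this fixes the horizon and the offline experiment of data-based MHE in advance.

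It remains open whether almost uniform spacing is possible with $2n-1$ measurements, and how small the jitter in (4) can be.

## Appendix A. Proof of Theorem 1(i) and Theorem 2

Part I gives a general rule for choosing delays. Part II parametrizes the recurrent sequences, and Parts III and IV apply the rule.

Varieties are complex, affine and possibly reducible. Closed means Zariski closed, and a set of negative dimension is empty. We use three standard facts.

- **(F1)** A variety has finitely many irreducible components. A proper closed subset of an irreducible variety has smaller dimension.
- **(F2)** If a morphism $X\to Y$ has finite fibers, then $\dim X\le\dim Y$.
- **(F3)** An irreducible variety is not a countable union of proper closed subsets.

**Part I: Choice of the delays.**

A *recurrent family* on a variety $X$ is a map $f:X\times\mathbb Z\to\mathbb C$ such that each $f(\cdot,s)$ is a regular function and each $f(\zeta,\cdot)$ lies in $\mathcal E_n$.

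**Lemma 3.** *Let $\mathcal V$ be a finite collection of closed subsets of $X$, let $\mathcal F$ be a finite collection of recurrent families, and let $M\ge1$. One can choose $s_0,\dots,s_{M-1}\ge0$ successively, each above any bound depending on the earlier ones, and then $Q\ge1$, with the following property. For all $V\in\mathcal V$, $G\subset\mathbb I_{[0,M-1]}$ and $f^{(j)}\in\mathcal F$, $j\in G$, the set*
$$\{\zeta\in V:\ f^{(j)}(\zeta,s_j)=0\text{ and }f^{(j)}(\zeta,\cdot)\not\equiv0\text{ on }Q\mathbb Z\text{ for all }j\in G\}\tag{A.1}$$
*lies in a closed set of dimension at most $\dim V-|G|$.*

*Proof.* Let $W\subset X$ be closed and irreducible, and let $f\in\mathcal F$. We claim that, for some $q\ge1$, one of the following holds:

- (a) $f$ vanishes on $W\times q\mathbb Z$;
- (b) $f(\cdot,s)\not\equiv0$ on $W$ for all sufficiently large multiples $s$ of $q$.

Suppose that (a) fails for every $q$. Then for each $q$ there is $r_q\in q\mathbb Z$ with $f(\cdot,r_q)\not\equiv0$ on $W$. By (F3), some $\zeta\in W$ has $f(\zeta,r_q)\ne0$ for all $q$. Take $q$ from Lemma 2 for the sequence $f(\zeta,\cdot)$. This sequence does not vanish identically on $q\mathbb Z$, so it has finitely many zeros there. Thus (b) holds. Both alternatives persist when $q$ is replaced by a multiple.

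Let $\mathcal W_0$ consist of the irreducible components of the members of $\mathcal V$. Given a finite collection $\mathcal W_j$, choose $q_j$ such that (a) or (b) holds with $q=q_j$ for every pair in $\mathcal W_j\times\mathcal F$. Let $s_j$ be a multiple of $q_j$ that exceeds the prescribed bound and is large enough for all pairs of type (b). Form $\mathcal W_{j+1}$ by adding to $\mathcal W_j$ the irreducible components of all sets
$$\{\zeta\in W:f(\zeta,s_j)=0\},\qquad W\in\mathcal W_j,\ f\in\mathcal F.$$
Finally, put $Q=q_0\cdots q_{M-1}$.

Let $\zeta$ belong to (A.1), and let $W_0$ be a component of $V$ containing it. We construct sets $W_j\in\mathcal W_j$ containing $\zeta$. If $j\notin G$, put $W_{j+1}=W_j$. If $j\in G$, then $(W_j,f^{(j)})$ is not of type (a), because $\zeta\in W_j$ and $Q\mathbb Z\subset q_j\mathbb Z$. Hence the zeros of $f^{(j)}(\cdot,s_j)$ form a proper closed subset of $W_j$. Let $W_{j+1}$ be a component of this subset containing $\zeta$.

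By (F1), $\dim W_M\le\dim V-|G|$. The union of the finitely many members of $\mathcal W_M$ satisfying this bound is the required closed set. ∎

**Part II: The variety of recurrent sequences.**

A nonzero $w\in\mathcal E_n$ has a unique recurrence of least order $k\le n$. Its characteristic polynomial divides that of (3), so its coefficient vector $a\in\mathbb C^k$ has $a_0\ne0$. A recurrence of order $k$ is minimal for $w$ exactly when $w,\Lambda w,\dots,\Lambda^{k-1}w$ are linearly independent. This means that $\mathcal H_0$ is invertible, where
$$\mathcal H_r=\big(w(r+i+j)\big)_{i,j=0}^{k-1}.$$
The sequences of minimal order $k$ are therefore the points of the variety
$$X_k=\{(a,w_{[0,k-1]})\in\mathbb C^{2k}:a_0\det\mathcal H_0\ne0\}.$$
Each value $w(t)$, $t\in\mathbb Z$, is a regular function on $X_k$.

We have $\mathcal H_r=F^r\mathcal H_0$, where $F$ is the invertible companion matrix, and $\mathcal H_ra=w_{[r+k,r+2k-1]}$. Hence, as in Prony's method,
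$$\text{any }2n\text{ consecutive values determine a point of }X_k.\tag{A.2}$$

For $\beta,\gamma\in\mathbb C^*=\mathbb C\setminus\{0\}$, let $w_{\beta,\gamma}(t)=\beta\gamma^tw(t)$. This sequence lies in $X_k$, has recurrence coefficients $\gamma^{k-j}a_j$, and has the same zeros as $w$. The morphism $(\beta,\gamma)\mapsto w_{\beta,\gamma}$ has finite fibers, because $w$ is nonzero at two different times.

**Part III: Proof of Theorem 1(i).**

Let $M=2n-1$, and let $X$ be the disjoint union of $X_1,\dots,X_n$. For $j\in\mathbb I_{[0,M-1]}$ and $I\subset\mathbb I_{[0,M-1]}$, define
$$f_j(w,s)=w(j+s),\qquad V_I=\{w\in X:w(i)=0\text{ for all }i\in I\}.$$
By (A.2), the map $w\mapsto w_{[0,2n-1]}$ has finite fibers. On $V_I$, its coordinates indexed by $I$ vanish. Thus (F2) gives $\dim V_I\le2n-|I|$.

Apply Lemma 3 to these sets and families. Choose each $s_j$ so large that the times $t_{j+1}=j+s_j$ obey the waiting rule. Suppose that some $w\in X$ vanishes at all these times. Put
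$$I=\{j\in\mathbb I_{[0,M-1]}:w\equiv0\text{ on }j+Q\mathbb Z\},\qquad G=\mathbb I_{[0,M-1]}\setminus I.$$
Every $w_{\beta,\gamma}$ then belongs to (A.1) with $V=V_I$ and $f^{(j)}=f_j$. These points therefore lie in a closed set of dimension at most
$$2n-|I|-|G|=1.$$
But by (F2), a closed set containing all $w_{\beta,\gamma}$ has dimension at least two. This contradiction proves universality. ∎

**Part IV: Proof of Theorem 2.**

To treat all periods $d$ at once, we regard the shifted sequence $\Lambda^{d-1}w$ as an additional unknown. Let $M=3n-2$. Let $X'$ consist of the pairs $(w,z)$ in which $w\in X_k$ for some $k\le n$ and $z$ solves the minimal recurrence of $w$. With coordinates $z_{[0,k-1]}$, this is the disjoint union of the varieties $X_k\times\mathbb C^k$.

The sequences $w,\dots,\Lambda^{k-1}w$ form a basis of the solution space. Hence $z=g(\Lambda)w$ for a unique polynomial $g$ of degree less than $k$. Its coefficient vector $\mathcal H_0^{-1}z_{[0,k-1]}$ is regular in $(w,z)$. Therefore
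$$f_i((w,z),s)=\big(g(\Lambda)^iw\big)(i+s),\qquad i\in\mathbb I_{[0,2M-2]},$$
are recurrent families on $X'$.

We need two identities. If $z=\Lambda^{d-1}w$, then $g(\Lambda)$ and $\Lambda^{d-1}$ agree on all shifts of $w$, so
$$f_i((w,z),s)=w(id+s).\tag{A.3}$$
Next, for $\mu\in\mathbb C^*$, the pair $(w_{\beta,\gamma},\mu z_{\beta,\gamma})$ has the polynomial $\mu g(\cdot/\gamma)$, so
$$f_i((w_{\beta,\gamma},\mu z_{\beta,\gamma}),s)=\beta\mu^i\gamma^{i+s}f_i((w,z),s).\tag{A.4}$$

For $r\in\mathbb I_{[0,M-1]}$ and $I\subset\mathbb I_{[r,r+M-1]}$, define
$$V'_I=\{(w,z)\in X':w(i)=z(i)=0\text{ for all }i\in I\}.$$
Consider the map
$$(w,z)\mapsto\big(w_{[r,r+2n-1]},\,z_{[r+2n,r+3n-1]}\big)\in\mathbb C^{3n}.$$
It is injective on each $X_k\times\mathbb C^k$: the first block determines $w$ and its recurrence by (A.2), and the second block then determines $z$. On $V'_I$, the coordinates indexed by $I$ vanish. Hence $\dim V'_I\le3n-|I|$.

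Apply Lemma 3 to all sets $V'_I$ and families $f_i$. The resulting $s_j$ and $Q$ depend only on $n$.

Now let $d$ be as in the theorem, and suppose that a nonzero $w\in\mathcal E_n$ vanishes at $t_r,\dots,t_{r+M-1}$. Since $t_{i+M}=t_i+Md$, we may translate and assume $r<M$. Put
$$z=\Lambda^{d-1}w,\qquad I=\{i\in\mathbb I_{[r,r+M-1]}:w\equiv0\text{ on }i+Q\mathbb Z\}.$$
As $Q$ divides $d-1$, we have $(w,z)\in V'_I$. For each of the other $M-|I|$ indices $i$, identity (A.3) gives $f_i((w,z),s_{i\bmod M})=w(t_i)=0$. For these indices, $f_i((w,z),\cdot)\not\equiv0$ on $Q\mathbb Z$, because $id+Q\mathbb Z=i+Q\mathbb Z$.

These indices are distinct modulo $M$. Thus $(w,z)$ lies in a set (A.1) with $V=V'_I$ and $|G|=M-|I|$. By (A.4), so does every pair $(w_{\beta,\gamma},\mu z_{\beta,\gamma})$. Lemma 3 places all these pairs in a closed set of dimension at most $3n-M=2$. Since $z\ne0$, they are the image of $(\mathbb C^*)^3$ under a morphism with finite fibers. This contradicts (F2).

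Finally, for $\tau\ge0$ and $r=\lceil\tau/d\rceil$, the times $t_r,\dots,t_{r+M-1}$ lie in $\mathbb I_{[\tau,\tau+Md+\bar s-1]}$. The bound on the gaps follows from (4). ∎

## Appendix B. Proof of Theorem 1(ii) and (iii)

If $n=2$ and $t_2-t_1\ge2$, then $\sin(\pi(t-t_1)/(t_2-t_1))$ is a nonzero element of $\mathcal E_2$ vanishing at $t_1$ and $t_2$. This proves both claims for $n=2$. From now on, let $n\ge3$ and $M=2n-2$.

**Part I: Construction of an undetected output.**

**Lemma 4.** *Consider integer times $0=t_1<\dots<t_M$ and scales $\Theta_1,\dots,\Theta_{n-2}>0$, all depending on an index $\nu\to\infty$. Suppose that:*

- *(a) for each fixed nonzero integer vector $(h_2,\dots,h_M)$, we have $\sum_ih_it_i\ne0$ for all large $\nu$;*
- *(b) the limits $\tau_i=\lim t_i/t_M$ and $r_{ij}=\lim t_i/\Theta_j\in[0,\infty]$ exist;*
- *(c) the $M\times M$ matrix with rows*
$$\big(1,\ \tau_i,\ (\exp(-r_{ij}),\ r_{ij}\exp(-r_{ij}))_{j=1}^{n-2}\big)$$
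*is invertible, where both entries are read as zero if $r_{ij}=\infty$.*

*Then $\{t_1,\dots,t_M\}$ is not $n$-universal for all large $\nu$.*

*Proof.* For $c_0\in(0,1/n)$, put $\vartheta_i=\arcsin\big(c_0\sum_j\exp(-r_{ij})\big)$. Define a map $\Phi$ of the $M$ real variables $\varphi,\psi,c_j$ and $\rho_j>0$ by
$$\Phi_i=\sin(\vartheta_i+\varphi+\psi\tau_i)-\sum_{j=1}^{n-2}c_j\exp(-\rho_jr_{ij}),\qquad i\in\mathbb I_{[1,M]}.$$
It vanishes at $\varphi=\psi=0$, $c_j=c_0$, $\rho_j=1$. Its Jacobian there has the rows
$$\big(\cos\vartheta_i,\ \tau_i\cos\vartheta_i,\ (-\exp(-r_{ij}),\ c_0r_{ij}\exp(-r_{ij}))_j\big).$$
After rescaling columns, this matrix tends to the one in (c) as $c_0\to0$. Fix $c_0$ so that it is invertible. Choose a closed ball $U$ around this zero that contains no other zero and on which $c_j>0$ and $\rho_j\ge1/2$. The Brouwer degree of $\Phi$ on $U$ is $\pm1$.

By (a), the mean of $\exp(\mathrm i\theta\sum_ih_it_i)$ over $\theta\in[0,2\pi]$ is zero for each fixed $h\ne0$ and large $\nu$. By Weyl's criterion, the curves $\theta\mapsto(\theta t_2,\dots,\theta t_M)$ become equidistributed modulo $2\pi$. We can therefore choose $\theta_\nu$ with $\theta_\nu t_i\to\vartheta_i-\vartheta_1$ modulo $2\pi$ for all $i$.

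For parameters in $U$, consider
$$w(t)=\sin\Big(\theta_\nu t+\vartheta_1+\varphi+\frac{\psi t}{t_M}\Big)-\sum_{j=1}^{n-2}c_j\exp\Big(-\frac{\rho_jt}{\Theta_j}\Big).$$
This real sequence is a sinusoid plus $n-2$ exponentials, so it lies in $\mathcal E_n$. It is nonzero, since $w(t)\to-\infty$ as $t\to-\infty$. As a function of the parameters, $(w(t_1),\dots,w(t_M))$ converges to $\Phi$ uniformly on $U$. For large $\nu$ it therefore has degree $\pm1$, and hence a zero in $U$. ∎

**Part II: Growing waiting times.**

Suppose that Theorem 1(ii) fails for every $b=\nu$. After translating and, if necessary, appending times, we obtain universal sets of size $M$ with $t_1=0$ and $t_i/t_{i+1}\to0$. Condition (a) holds because the last nonzero term of $\sum_ih_it_i$ dominates.

Take $\Theta_j=t_{2j}$. Then $r_{ij}$ equals $0$, $1$ or $\infty$ according as $i<2j$, $i=2j$ or $i>2j$. Also, $\tau_M=1$ and all other $\tau_i$ vanish. The columns $r_{ij}\exp(-r_{ij})$ and $\tau_i$ are thus nonzero multiples of the unit vectors with indices $2,4,\dots,M$. On the odd rows, the remaining columns form a triangular matrix with unit diagonal once the constant column is placed last. Hence (c) holds, and Lemma 4 gives a contradiction.

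**Part III: Almost all sets.**

Fix $\epsilon>0$. We claim that, for some $b$, no set of $M$ times is universal if its gaps are at least $\epsilon(t_M-t_1)$ and
$$\sum_{i\ge2}h_i(t_i-t_1)\ne0\quad\text{for all integer vectors }h\text{ with }0<\|h\|_\infty\le b.\tag{B.1}$$
Otherwise, take a counterexample for each $b=\nu$ and translate it so that $t_1=0$. Along a subsequence, the limits $\tau_i$ exist and are distinct. With $\Theta_j=t_M/j$, we get $r_{ij}=j\tau_i$. By repeated use of Rolle's theorem, a nontrivial real combination of the $M$ functions $\exp(-j\tau)$ and $\tau\exp(-j\tau)$, $j\in\mathbb I_{[0,n-2]}$, has at most $M-1$ real zeros. Hence (c) holds, and Lemma 4 gives a contradiction.

Among the $M$-subsets of $\mathbb I_{[0,\bar t]}$, the fraction with a gap below $\epsilon\bar t$ is $O(\epsilon)$, with a constant depending only on $n$. The fraction violating (B.1) tends to zero, since these sets lie on finitely many hyperplanes. The upper limit of the universal fraction is therefore $O(\epsilon)$, and $\epsilon$ was arbitrary. ∎

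## Appendix C. Proof of Proposition 1

Let the first run start at $0$, so that run $j$ lies in the class $j-1$ modulo $d$. Let $w\in\mathcal E_n$ vanish on all runs. We show by induction on $j\le\min\{n,d\}$ that $w$ vanishes on the class $j-1$. Then $w$ vanishes everywhere or has $n$ consecutive zeros, so $w=0$.

Suppose that $w$ vanishes on the classes $0,\dots,j-2$. So does every element of $Y=\operatorname{span}\{\Lambda^{dk}w:k\in\mathbb Z\}$. Define $(\mathcal Rz)(k)=z(j-1+dk)$ and $r=\dim\mathcal RY$. Choose a subspace $Y_0\subset Y$ of dimension $r$ on which $\mathcal R$ is injective.

The sum $Y_0+\Lambda Y_0+\dots+\Lambda^{j-1}Y_0$ is direct. To see this, suppose that $\sum_{i=0}^{l}\Lambda^iz_i=0$ with $z_i\in Y_0$, $l\le j-1$ and $z_l\ne0$. Evaluate on the class $j-1-l$. The terms with $i<l$ vanish there, which leaves $\mathcal Rz_l=0$, a contradiction.

This direct sum lies in the $n$-dimensional solution space of (3). Hence $r\le\lfloor n/j\rfloor$. Since the shifts of $\mathcal Rw$ span $\mathcal RY$, we get $\mathcal Rw\in\mathcal E_{\lfloor n/j\rfloor}$. Run $j$ supplies $\lfloor n/j\rfloor$ consecutive zeros of $\mathcal Rw$, so $\mathcal Rw=0$. ∎

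## Appendix D. Proof of Theorem 3

**Part I: Reconstruction and detectability.**

Let $(A,C)$ be observable of order at most $n$. We claim that there is $\kappa$ such that, for all $\xi$ and $\tau\ge0$,
$$\|A^L\xi\|\le\kappa\sum_{k\in\mathbb I_{[n,L-1]},\ k+\tau\in\Omega}\|CA^k\xi\|.\tag{D.1}$$
Write $\xi=\xi_0+\xi_1$ with $\xi_0\in\ker A^n$ and $\xi_1\in\operatorname{im}A^n$. Since $A$ is invertible on $\operatorname{im}A^n$, the components of $CA^k\xi_1$ extend to real elements of $\mathcal E_n$. They equal those of $CA^k\xi$ for $k\ge n$.

If the sum in (D.1) vanishes, Assumption 1 gives $CA^k\xi_1=0$ for all $k$. Then $\xi_1=0$ and $A^L\xi=0$. This inclusion of kernels gives a constant for each index set. Only finitely many index sets occur, so (D.1) follows.

Now let $(A,C)$ be detectable. In Kalman coordinates, $A^t\xi=(\xi_o(t),\xi_u(t))$ satisfies
$$\xi_o(t+1)=A_o\xi_o(t),\qquad\xi_u(t+1)=A_u\xi_u(t)+A_{21}\xi_o(t),\qquad CA^t\xi=C_o\xi_o(t).$$
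Here $(A_o,C_o)$ is observable, and $\|A_u^t\|\le c\rho_0^t$ for some $\rho_0\in(0,1)$. Fix $\rho\in(\rho_0,1)$ and put
$$\phi(t)=\rho^t\|\xi\|+\sum_{k\in\mathbb I_{[1,t-1]},\ k+\tau\in\Omega}\rho^{t-k-1}\|CA^k\xi\|.$$
Then $\|\xi_o(t)\|\le c\phi(t)$, with $c$ independent of $t$ and $\tau$. This is immediate for $t<L$. For $t\ge L$, it follows from (D.1) applied to $(A_o,C_o)$ and $\xi_o(t-L)$.

Since $\phi(s)\le\rho^{s-t}\phi(t)$ for $s\le t$, variation of constants gives
$$\|\xi_u(t)\|\le c\rho_0^t\|\xi\|+c\sum_{s<t}\rho_0^{t-1-s}\rho^{s-t}\phi(t)\le c'\phi(t).$$
The weights in $\phi(t)$ sum to at most $1/(1-\rho)$, so the Cauchy–Schwarz inequality yields (5). This proves (i).

**Part II: Cost of the true trajectory.**

Assume from now on that $(A,C)$ is observable and that Assumptions 2 and 3 hold. Fix $t\ge1$, and put
$$\tau=t-L_t,\qquad\bar v(t)=\sum_{k\in\Omega_t}\|v(k)\|+\bar\varepsilon.$$
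The letter $c$ denotes constants independent of $t$, $\eta$, $\bar\varepsilon$, the online trajectory and the noise. Let $E_x,E_y$ be the noise parts of the state and output matrices in (2b). Their norms are at most $c\bar\varepsilon$.

Apply Lemma 1 with depth $L_t+1$ and delete the last input block row. This shows that
$$H_{L_t}(u^d_{[0,N-2]})\alpha=u_{[\tau,t-1]},\qquad H_1(x^d_{[0,N-L_t-1]})\alpha=x(\tau)$$
is solvable. By Assumption 3, the least-norm solution satisfies $\|\alpha\|\le c$. Together with $\bar x=x_{[\tau,t]}$, $\sigma^x=E_x\alpha$ and $\sigma^y=v_{\Omega_t}-E_y\alpha$, it is feasible for (2).

A minimizer exists. Indeed, for fixed $\bar x$, (2) is a feasible least-squares problem whose value is continuous in $\bar x$, and $\mathbb X$ is compact. The optimal cost therefore satisfies
$$\sqrt{J^*}\le c\big(\sqrt{\pi_t}\,\|e(\tau)\|+\bar v(t)\big).\tag{D.2}$$

**Part III: Bound on the estimation error.**

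Mark the optimal variables by hats. The vector $H_{L_t+1}(x^d_{[0,N-1]})\hat\alpha$ stacks an exact state trajectory $x'(\tau),\dots,x'(t)$ of (1) for the online input. By (2b), it differs from the optimal state sequence by $\hat\sigma^x-E_x\hat\alpha$. The last two terms of (2a) thus give
$$\|x'(k)-\hat x(k|t)\|\le c\sqrt{J^*},\qquad k\in\mathbb I_{[\tau,t]}.\tag{D.3}$$

Let $\xi=x(\tau)-x'(\tau)$. For $k\in\Omega_t$, the output rows of (2b) give
$$CA^{k-\tau}\xi=\hat\sigma^y(k|t)+(E_y\hat\alpha)_k-v(k),$$
where the subscript selects the block for time $k$. Since $\eta^{t-k-1}\ge\eta^{L-1}$, it follows that
$$\|CA^{k-\tau}\xi\|\le c\eta^{-(L-1)/2}\sqrt{J^*}+\|v(k)\|.$$
For $t\ge L$, we have $x(t)-x'(t)=A^L\xi$. Combining the last inequality with (D.1)–(D.3) yields
$$\|e(t)\|\le c\eta^{-(L-1)/2}\big(\sqrt{\pi_t}\,\|e(t-L)\|+\bar v(t)\big).\tag{D.4}$$

For $t<L$, the prior term gives $\|\hat x(0|t)-\hat x(0)\|\le c\eta^{-L/2}\sqrt{J^*}$. With (D.3), this implies $\|\xi\|\le\|e(0)\|+c\eta^{-L/2}\sqrt{J^*}$. Using $x(t)-x'(t)=A^t\xi$ and (D.2), we obtain
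$$\|e(t)\|\le c\eta^{-L/2}\big(\|e(0)\|+\bar v(t)\big).\tag{D.5}$$

For the truncated prior and fixed $\eta$, (D.4) is (6). Together with (D.5), it gives the bound of Definition 3 for any $\lambda\in(0,1)$. This proves (ii).

For the filtering prior, the coefficient of $\|e(t-L)\|$ in (D.4) is $c\sqrt{2\eta}$. As $c$ does not depend on $\eta$, this equals $\lambda^L$ with $\lambda\in(0,1)$ for all sufficiently small $\eta$. Fix such an $\eta$ and let $j=\lfloor t/L\rfloor$. Applying (D.4) $j$ times and then (D.5), which is trivial at time zero, gives
$$\|e(t)\|\le c'\Big(\lambda^{jL}\|e(0)\|+\sum_{i=0}^{j}\lambda^{iL}\,\bar v(t-iL)\Big).$$
The sets $\Omega_{t-iL}$ are disjoint, and $\lambda^{iL}\le\lambda^{-L}\lambda^{t-k-1}$ for $k\in\Omega_{t-iL}$. Also, $\lambda^{jL}\le\lambda^{-L}\lambda^t$, and the terms in $\bar\varepsilon$ form a geometric series. This gives the bound of Definition 3 and proves (iii). ∎
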